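\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{The likelihood ratio test for the mode of a log-concave density:\\
a short proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
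\maketitle

\begin{abstract}
We give a short proof of the theorem of Doss and Wellner that the likelihood
ratio statistic for the mode of a log-concave density has a universal limit
law when the log-density has strictly negative curvature at the mode. The
statistic is exactly the least total mass of a nonnegative cost measure built
from the unconstrained maximum likelihood estimator. An elementary splicing
construction for concave functions shows that this minimum is continuous at
almost every path of the estimator's known local limit. The theorem then
follows by continuous mapping. No theory for the mode-constrained estimator is
used, and there are no remainder terms to estimate.

\medskip\noindent
\emph{AMS subject classifications:} Primary 62G07; secondary 62G10, 62G20.

\noindent
\emph{Keywords:} mode, log-concave, likelihood ratio, pivot, invelope,
$\Gamma$-convergence.
\end{abstract}

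\tableofcontents

\section{Introduction and overview: the null limit of the likelihood ratio}
\label{sec:intro}

Write $\cP$ for the log-concave densities on $\RR$, and $\cP_m$ for those that
attain their maximum at a given point $m$. Suppose that $X_1,\dots,X_n$ are
i.i.d.\ with density $f_0=e^{\vp_0}\in\cP$. The maximum likelihood estimator
(MLE) $\wh f_n=e^{\wh\vp_n}$ over $\cP$ needs no tuning parameter, and
\citet{BRW} found the limit law of its mode. That law involves $f_0''$, so it
does not by itself give a confidence interval.

For this reason \citet{DWa} proposed testing $f_0\in\cP_m$ against
$f_0\notin\cP_m$ by means of
\[
  2\log\lambda_n\equiv 2n\,\PP_n(\wh\vp_n-\wh\vp_n^0),
\]
and inverting the tests. Here $\PP_n$ is the empirical measure and
$e^{\wh\vp_n^0}$ is the MLE over $\cP_m$. Our goal is a simpler proof of their
main result.

\begin{theorem}[{\citealp[Theorem 1.1]{DWa}}]\label{thm:main}
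Let $f_0=e^{\vp_0}\in\cP_m$. Assume that $\vp_0$ is twice continuously
differentiable at $m$ and that $\vp_0''(m)<0$. Then
\[
  2\log\lambda_n\to_d\DD
\]
for a finite random variable $\DD$ whose law is the same for all such $f_0$.
\end{theorem}

The smoothness is understood to hold in a neighborhood of $m$. This is the
condition of \citet{BRW}, whose results the original proof also applies under
the hypothesis of the theorem.

Our proof identifies the limit as follows. Let $W$ be standard two-sided
Brownian motion, let $Y(t)=\int_0^tW(s)\,ds-t^4$, and let $H\le Y$ be the
invelope of $Y$ (see Theorem~\ref{thm:limit}). Then
\begin{equation}\label{eq:D}
  \DD=\inf_u\left\{\int_\RR(u-H'')^2\,dt+2\int_\RR(Y-H)\,d(-u')\right\},
\end{equation}
where $u$ runs over the real-valued concave functions on $\RR$ with a maximum
at $0$.

Pivotal limits of this kind were obtained for monotone functions by \citet{BW}
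and for monotone densities by \citet{GJ}. The only earlier proof of
Theorem~\ref{thm:main} that we know is the original one, which compares the two
estimators directly. It uses the local limit theory for $\wh\vp_n^0$ from the
companion paper \citet{DWb}, a uniform rate of convergence for $\wh\vp_n^0$,
and a long analysis of signed remainder terms coming from outside an
$n^{-1/5}$-neighborhood of $m$. The corresponding remainder terms led
\citet{Doss} to leave an analogous statement for concave regression as a
conjecture. \citet{DHS} obtained a different pivot for the mode by applying
the continuous mapping theorem to the local processes of the unconstrained
estimator.

We show that the likelihood ratio, too, is a functional of those processes.
The loss in log-likelihood from replacing $\wh\vp_n$ by a concave competitor
is the total mass of a \emph{nonnegative} measure, which vanishes wherever the
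competitor agrees with $\wh\vp_n$. For a lower bound on the least loss we may
therefore discard everything far from $m$. For an upper bound we need only one
good competitor that agrees with $\wh\vp_n$ far from $m$, and we construct it
explicitly. Apart from textbook facts, the proof uses three published results:
the characterization of $\wh\vp_n$, the existence and uniqueness of $H$, and
the local limit theorem for $\wh\vp_n$. None of them concerns a mode
constraint, and the original proof uses all three.

Several of the ideas have precedents. Describing the limit of a likelihood
ratio as a distance to the null set goes back to \citet{Chernoff}. Pairing a
compactness lower bound with an explicit competitor is the standard method of
$\Gamma$-convergence, or epi-convergence; see \citet{DalMaso} and, for
constrained estimation, \citet{Geyer}. The observation that a square-integrable
difference is small on some distant interval also plays a part in
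\citet[Appendix A.2]{DWa}. What we add is the reduction of this statistic to
such a minimization, and the splicing argument that localizes it.

Sections~\ref{sec:char} and~\ref{sec:local} state the facts we need about the
unconstrained estimator. Section~\ref{sec:proof} gives the basic decomposition
and deduces Theorem~\ref{thm:main} from a deterministic continuity statement,
which is proved in Appendix~\ref{app:proofs}. Section~\ref{sec:further}
mentions extensions. Appendices~\ref{app:scaling} and~\ref{app:lemma} contain
the scaling and shift calculations and a lemma on concave functions.

\subsection{Notation and terminology}

Let $\cC$ be the class of closed proper concave functions
$\RR\to[-\infty,\infty)$, and let $\cC_m$ consist of those with a maximum at
$m$. Put $\Psi_n(\vp)\equiv\PP_n\vp-\int e^{\vp}dx$. The map
$c\mapsto\Psi_n(\vp+c)$ is largest when $e^{\vp+c}$ is a density, so
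\begin{equation}\label{eq:LR}
  2\log\lambda_n=2n\inf_{\vp\in\cC_m}\{\Psi_n(\wh\vp_n)-\Psi_n(\vp)\}.
\end{equation}
The order statistics are $X_{(1)}<\dots<X_{(n)}$, and $\FF_n$ and $\wh F_n$
are the distribution functions of $\PP_n$ and $\wh f_n$.

Let $\cV$ and $\cV_m$ be the real-valued members of $\cC$ and $\cC_m$. For
$u\in\cV$, the curvature $\mu_u\equiv d(-u')$ is a nonnegative, locally finite
measure. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. Convergence of
functions always means uniform convergence on compact sets, and $C(\RR)$
carries this separable, metrizable topology. Recall that if locally finite
measures $\nu_n$ converge vaguely to $\nu$, then
\begin{equation}\label{eq:vague}
  \liminf_n\nu_n(G)\ge\nu(G)\ \text{ for open }G,\qquad
  \limsup_n\nu_n(B)\le\nu(B)\ \text{ for compact }B.
\end{equation}

\section{Characterization of the unconstrained estimator}
\label{sec:char}

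Define
\[
  D_n(y)\equiv\int_{-\infty}^y(\FF_n-\wh F_n)(x)\,dx
  =\int(y-x)_+\,d(\FF_n-\wh F_n)(x).
\]

\begin{theorem}[{\citealp[Theorems 2.1 and 2.4, Corollary 2.3]{DR}}]
\label{thm:char}
Let $n\ge2$. The function $\wh\vp_n$ is continuous and piecewise linear on
$[X_{(1)},X_{(n)}]$, and equals $-\infty$ elsewhere. The distributions
$\wh F_n$ and $\FF_n$ have the same mean. On $[X_{(1)},X_{(n)}]$ we have
$D_n\ge0$, with equality at both endpoints and wherever $\wh\vp_n$ changes
slope.
\end{theorem}

It follows that $D_n=0$ outside $(X_{(1)},X_{(n)})$. Let $\bar\vp_n\in\cV$ be
obtained from $\wh\vp_n$ by prolonging its first and last linear pieces. Then
\begin{equation}\label{eq:parts}
  \int D_n\,d\mu_{\bar\vp_n}=0,\qquad\text{and}\qquad
  \int\vp\,d(\wh F_n-\FF_n)=\int D_n\,d\mu_\vp\quad\text{for all }\vp\in\cV .
\end{equation}
For the second identity, note that on $[X_{(1)},X_{(n)}]$ the function $\vp(x)$
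differs from $-\int_{(X_{(1)},X_{(n)})}(y-x)_+\,\mu_\vp(dy)$ by an affine
function. Affine functions integrate to zero against $\wh F_n-\FF_n$, and
Fubini's theorem gives the claim.

\section{Unconstrained local limit processes}
\label{sec:local}

Assume from now on the hypotheses of Theorem~\ref{thm:main}. Set
\begin{equation}\label{eq:scales}
  \kappa\equiv\frac{|\vp_0''(m)|}{4!},\quad
  h_n\equiv(nf_0(m)\kappa^2)^{-1/5},\quad
  \eps_n\equiv\kappa h_n^2,\quad\text{so that}\quad
  nf_0(m)h_n\eps_n^2=1 .
\end{equation}
The local processes are
\[
  \wh g_n(t)\equiv\frac{\bar\vp_n(m+h_nt)-\vp_0(m)}{\eps_n},\qquad
  \wh Z_n(t)\equiv\frac{n\eps_n}{h_n}\,D_n(m+h_nt).
\]
Also let $\wh I_n\equiv\{t:X_{(1)}<m+h_nt<X_{(n)}\}$. Since $f_0>0$ near $m$,
the endpoints of $\wh I_n$ tend almost surely to $-\infty$ and $+\infty$.

\begin{theorem}\label{thm:limit}
\leavevmode
\begin{itemize}
\item[A.] \textup{\citep{GJW}} There is an almost surely unique random
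function $H$, determined by $Y$, such that $H\le Y$, $H''$ is concave, and
$\int(Y-H)\,d\mu_{H''}=0$.
\item[B.] \textup{\citep[Theorem 4.6]{BRW}} In $C(\RR)^2$,
\[
  (\wh g_n,\wh Z_n)\to_d(\wh g,\wh Z)\equiv(H'',\,Y-H).
\]
\end{itemize}
\end{theorem}

Part A is stated here with the signs reversed from the convex case. Part B is
stated in the units \eqref{eq:scales}; Appendix~\ref{app:units} gives the
original form and the conversion.

Call a pair $(g,Z)\in\cV\times C(\RR)$ \emph{admissible} if $Z\ge0$ and
$\int Z\,d\mu_g=0$. Both $(\wh g_n,\wh Z_n)$ and $(\wh g,\wh Z)$ are
admissible. For $a\in\RR$ define
\[
  S_ag(t)\equiv g(a+t)+24at+12a^2,\qquad
  T_a(g,Z)\equiv\bigl(S_ag,\,Z(a+\cdot)\bigr).
\]
Thus $S_a$ is a shift, followed by the affine correction that makes the
parabola $-12t^2$ invariant, and $T_aT_b=T_{a+b}$. Call $(g,Z)$
\emph{recurrent} if there are sequences $a_k\to+\infty$ and $b_k\to-\infty$
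with
\begin{equation}\label{eq:rec}
  T_{a_k}(g,Z)\to(g,Z)\qquad\text{and}\qquad T_{b_k}(g,Z)\to(g,Z).
\end{equation}

\begin{lemma}\label{lem:rec}
Almost surely, $(\wh g,\wh Z)$ is recurrent.
\end{lemma}

This combines the known stationarity of the invelope with Poincar\'e's
recurrence theorem. The proof is in Appendix~\ref{app:rec}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{The basic decomposition}

For $\eps\ge0$ let
\[
  q_\eps(x,y)\equiv2\int_y^x(x-r)e^{\eps r}\,dr=
  \begin{cases}
    2\eps^{-2}\{e^{\eps x}-e^{\eps y}-\eps(x-y)e^{\eps y}\},&\eps>0,\\
    (x-y)^2,&\eps=0.
  \end{cases}
\]
This function is continuous in $(\eps,x,y)$, vanishes at $x=y$, and increases
as $x$ moves away from $y$ in either direction. Given an admissible pair
$(g,Z)$, define the \emph{cost} of $u\in\cV$ to be the measure
\[
  \nu[u\mid g,Z,\eps](dt)\equiv q_\eps(u(t),g(t))\,dt+2Z(t)\,\mu_u(dt).
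\]
The cost is nonnegative and locally finite, and the cost of $g$ itself is zero.
It is also local: two functions that agree on an open set have the same cost
on that set. For an open interval $I$ put
\[
  \Phi(g,Z,\eps,I)\equiv\inf_{u\in\cV_0}\nu[u\mid g,Z,\eps](I).
\]
In this notation, \eqref{eq:D} reads $\DD=\Phi(\wh g,\wh Z,0,\RR)$.

\begin{proposition}\label{prop:exact}
If $X_{(1)}<m<X_{(n)}$, then
$2\log\lambda_n=\Phi(\wh g_n,\wh Z_n,\eps_n,\wh I_n)$.
\end{proposition}

\begin{proof}
For $\vp\in\cV_m$, let $\vp^*\in\cC_m$ equal $\vp$ on $[X_{(1)},X_{(n)}]$ and
$-\infty$ elsewhere. Functions of this form suffice in \eqref{eq:LR}. Indeed,
take $\psi\in\cC_m$ with $\Psi_n(\psi)>-\infty$, interpolate it linearly at the
observations and at $m$, and prolong the end pieces. This gives $\vp\in\cV_m$
with $\vp^*\le\psi$ and $\PP_n\vp^*=\PP_n\psi$, so that
$\Psi_n(\vp^*)\ge\Psi_n(\psi)$.

For $\vp\in\cV_m$, add and subtract $\int(\vp-\bar\vp_n)\,d\wh F_n$ and apply
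\eqref{eq:parts}:
\begin{align*}
  \Psi_n(\wh\vp_n)-\Psi_n(\vp^*)
  &=\int_{X_{(1)}}^{X_{(n)}}(e^{\vp}-e^{\bar\vp_n})\,dx
    -\int(\vp-\bar\vp_n)\,d\FF_n\\
  &=\int_{X_{(1)}}^{X_{(n)}}
    \bigl\{e^{\vp}-e^{\bar\vp_n}-(\vp-\bar\vp_n)e^{\bar\vp_n}\bigr\}\,dx
    +\int D_n\,d\mu_\vp .
\end{align*}
The substitution $\vp(m+h_nt)=\vp_0(m)+\eps_nu(t)$ is a bijection between
$\vp\in\cV_m$ and $u\in\cV_0$. Under it, $2n$ times the last line becomes
\[
  nf_0(m)h_n\eps_n^2\int_{\wh I_n}q_{\eps_n}(u,\wh g_n)\,dt
  +2\,\frac{n\eps_n}{h_n}\int_{\wh I_n}D_n(m+h_nt)\,\mu_u(dt).
\]
By \eqref{eq:scales}, this is $\nu[u\mid\wh g_n,\wh Z_n,\eps_n](\wh I_n)$.
\end{proof}

\subsection{Passage to the limit}

The next statement is deterministic. It is proved in
Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:cont}
Let admissible pairs $(g_n,Z_n)$ converge to an admissible, recurrent pair
$(g,Z)$. Let $\eps_n\ge0$ be any sequence tending to $0$, and let $I_n$ be open
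intervals whose endpoints tend to $-\infty$ and $+\infty$. Then
\[
  \Phi(g_n,Z_n,\eps_n,I_n)\to\Phi(g,Z,0,\RR)<\infty .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Identify an open interval with its pair of endpoints in $[-\infty,\infty]^2$.
By Theorem~\ref{thm:limit}B and Slutsky's lemma,
\[
  (\wh g_n,\wh Z_n,\eps_n,\wh I_n)\to_d(\wh g,\wh Z,0,\RR).
\]
By Lemma~\ref{lem:rec} and Proposition~\ref{prop:cont}, $\Phi$ is almost surely
finite and continuous at the limit point. The continuous mapping theorem
\citep[Theorem 1.3.6]{vdVW} gives
$\Phi(\wh g_n,\wh Z_n,\eps_n,\wh I_n)\to_d\DD$. By
Proposition~\ref{prop:exact}, the left side equals $2\log\lambda_n$ with
probability tending to one. Finally, $\DD$ is a function of $W$ alone, so its
law does not involve $f_0$.
\end{proof}

\begin{remark}
\citet[Remark 4.1]{DWa} express the limit as the integrated difference of the
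squares of the unconstrained and constrained limit processes. We neither use
nor rederive that expression. Since weak limits are unique, \eqref{eq:D} is a
second representation of the same law, and their simulated critical values
apply to it.
\end{remark}

\section{Further problems and possible extensions}
\label{sec:further}

\subsection{Nearby hypotheses}

Fix $\theta\in\RR$ and test the mode $m+\theta h_n$ while the true mode is
still $m$. The proofs of Propositions~\ref{prop:exact} and~\ref{prop:cont}
apply with $\cV_\theta$ in place of $\cV_0$. In Appendix~\ref{app:upper} one
uses $g\wedge g(\theta)$ for finiteness and puts the two windows on either side
of $\theta$. The statistic therefore converges in law to the infimum
\eqref{eq:D} taken over $\cV_\theta$.

\subsection{Other constraints and models}

The convergence in Proposition~\ref{prop:cont} uses only two properties of
$\cV_0$: it is closed, and whether a concave function belongs to it can be
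decided on a bounded interval. The constraint $u(0)=0$ has both properties.
This suggests the same approach to tests for the value of a log-concave density
\citep[Section 6.2.3]{DWa} or of a concave regression function
\citep[Conjecture 1]{Doss}. We do not carry out those extensions here.

\appendix

\section{Proof of Proposition~\ref{prop:cont}}
\label{app:proofs}

Write $\nu_n[u]\equiv\nu[u\mid g_n,Z_n,\eps_n]$ and
$\nu[u]\equiv\nu[u\mid g,Z,0]$, and let $\Phi_n$ and $\Phi_\infty$ be the two
infima in the proposition. We use Lemma~\ref{lem:concave}, which says that
costs converge vaguely when the functions converge (Part A), and that a
sequence with locally bounded cost has a convergent subsequence (Part B).

\subsection{The lower bound}

We show that $\Phi_\infty\le\Lambda\equiv\liminf_n\Phi_n$, and may assume that
$\Lambda<\infty$. Along a subsequence, choose $u_n\in\cV_0$ with
$\nu_n[u_n](I_n)\to\Lambda$. By Lemma~\ref{lem:concave}B we may also assume
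that $u_n\to u$, and then $u\in\cV_0$. For each $L>0$ we have
$(-L,L)\subset I_n$ eventually, so Lemma~\ref{lem:concave}A and
\eqref{eq:vague} give
\[
  \nu[u]\bigl((-L,L)\bigr)\le\liminf_n\nu_n[u_n]\bigl((-L,L)\bigr)\le\Lambda .
\]
Letting $L\to\infty$ yields $\Phi_\infty\le\nu[u](\RR)\le\Lambda$.

Recurrence was not used here. In particular $\Phi(\cdot,\cdot,0,\RR)$ is lower
semicontinuous on the admissible pairs, which shows that $\DD$ is measurable.

\subsection{The upper bound}
\label{app:upper}

Take $a_k$ and $b_k$ as in \eqref{eq:rec}. Then $g(a_k)+12a_k^2\to g(0)$, and
likewise along $b_k$. By concavity, $g(t)\to-\infty$ as $|t|\to\infty$. Hence
$g\wedge g(0)$, which belongs to $\cV_0$, agrees with $g$ outside a compact
set. Its total cost is finite, so $\Phi_\infty<\infty$.

Now fix $\eta>0$ and any $u\in\cV_0$ with $\nu[u](\RR)<\infty$. It suffices to
prove that
\begin{equation}\label{eq:goal}
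  \limsup_n\Phi_n\le\nu[u](\RR)+2\eta .
\end{equation}
Our competitor will follow $u$ on a long interval and $g_n$ outside it. To
pass from one graph to the other, we cut a thin cap off both with the same
straight line and change over along that line.

\medskip\noindent
\textbf{Step 1, a cap of small cost.}
Let $s$ maximize $g$, and choose $K>|s|$ with $g(\pm K)<g(s)$. As
$c\uparrow g(s)$ we have $g\wedge c\to g$, and $\nu[g]=0$. By
Lemma~\ref{lem:concave}A and \eqref{eq:vague}, we can fix $c$ such that
\begin{equation}\label{eq:cap}
  g(\pm K)<c<g(s)\qquad\text{and}\qquad\nu[g\wedge c]([-K,K])<\eta .
\end{equation}
For $a\in\RR$ define the window $B_a\equiv[a-K,a+K]$ and the line
$\ell_a(t)\equiv c+12a^2-24at$. Then $S_a\ell_a$ is the constant $c$, so for
every $v\in\cV$,
\begin{equation}\label{eq:line}
  (v-\ell_a)(a+t)=S_av(t)-c .
\end{equation}
Say that $\ell_a$ \emph{cuts} $v$ if $v>\ell_a$ at $a+s$ and $v<\ell_a$ at
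$a\pm K$. In that case concavity gives $v<\ell_a$ everywhere outside $B_a$.

\medskip\noindent
\textbf{Step 2, splicing.}
Suppose that $b<-K$ and $a>K$, and that each of $\ell_a$ and $\ell_b$ cuts both
$u$ and a second function $v\in\cV$. Define the \emph{splice} of $u$ into $v$
by
\[
  w\equiv
  \begin{cases}
    \ell_a\wedge\ell_b\wedge u&\text{on }[b+s,\,a+s],\\
    \ell_a\wedge\ell_b\wedge v&\text{elsewhere.}
  \end{cases}
\]
Near $a+s$ both $u$ and $v$ exceed $\ell_a$, so $w=\ell_a\wedge\ell_b$ there.
The same formula holds near $b+s$. Thus $w$ is concave near every point, and so
$w\in\cV$. Outside the two windows both lines lie above $u$ and $v$, so
\begin{equation}\label{eq:splice}
  w=u\ \text{ on }(b+K,\,a-K),\qquad w=v\ \text{ outside }[b-K,\,a+K].
\end{equation}
The first interval contains $0$, and a local maximum of a concave function is
global. Hence $w\in\cV_0$.

\medskip\noindent
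\textbf{Step 3, choosing the windows.}
Since $\int(u-g)^2dt<\infty$, for every $L>0$ we have
\[
  \int_{-L}^L(S_{a_k}u-S_{a_k}g)^2\,dt=\int_{a_k-L}^{a_k+L}(u-g)^2\,dt\to0 .
\]
Also $S_{a_k}g\to g$. By Lemma~\ref{lem:concave}B, every subsequence of
$S_{a_k}u$ has a convergent further subsequence, and the display forces its
limit to be $g$. Hence $S_{a_k}u\to g$, and in the same way $S_{b_k}u\to g$.
By \eqref{eq:cap} and \eqref{eq:line}, for large $k$ each of $\ell_{a_k}$ and
$\ell_{b_k}$ cuts both $u$ and $g$. Let $w^{(k)}$ be the resulting splice of
$u$ into $g$.

For fixed $L$ and large $k$, the interval $[a_k-L,a_k+L]$ misses $B_{b_k}$. At
each point of $[-L,L]$, the function $S_{a_k}w^{(k)}$ then equals either
$c\wedge S_{a_k}u$ or $c\wedge S_{a_k}g$. Therefore
$S_{a_k}w^{(k)}\to g\wedge c$. When $\eps=0$, adding the same affine function
to $g$ and to a competitor leaves the cost unchanged, so
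\[
  \nu[w^{(k)}](B_{a_k})
  =\nu\bigl[S_{a_k}w^{(k)}\bigm|T_{a_k}(g,Z),0\bigr]([-K,K]).
\]
By \eqref{eq:rec}, Lemma~\ref{lem:concave}A and \eqref{eq:vague}, the upper
limit of the right side is at most $\nu[g\wedge c]([-K,K])<\eta$. The same
argument applies to $B_{b_k}$.

Fix $k$ so large that both windows have cost less than $\eta$, and write
$a,b,w$ for $a_k,b_k,w^{(k)}$. By \eqref{eq:splice}, $\nu[w]$ equals $\nu[u]$
between the windows and vanishes beyond them. Thus
\begin{equation}\label{eq:wcost}
  \nu[w](\RR)\le\nu[u](\RR)+2\eta .
\end{equation}

\medskip\noindent
\textbf{Step 4, return to finite $n$.}
Cutting is defined by finitely many strict inequalities, and $g_n\to g$. So
$\ell_a$ and $\ell_b$ cut $g_n$ for all large $n$. Let $w_n\in\cV_0$ be the
splice of $u$ into $g_n$ along these two lines. Then $|w_n-w|\le|g_n-g|$, so
$w_n\to w$. Outside the fixed compact interval $B\equiv[b-K,a+K]$ we have
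$w_n=g_n$, so $\nu_n[w_n]$ vanishes there. By Lemma~\ref{lem:concave}A,
\eqref{eq:vague} and \eqref{eq:wcost},
\[
  \limsup_n\Phi_n\le\limsup_n\nu_n[w_n](B)\le\nu[w](B)\le\nu[u](\RR)+2\eta .
\]
This is \eqref{eq:goal}, and Proposition~\ref{prop:cont} is proved. \qed

\section{Scaling and shift relations for the limit processes}
\label{app:scaling}

\subsection{The normalization in Theorem~\ref{thm:limit}B}
\label{app:units}

Let $\sigma\equiv f_0(m)^{-1/2}$ and
$Y_{\kappa,\sigma}(t)\equiv\sigma\int_0^tW(s)\,ds-\kappa t^4$, and let
$H_{\kappa,\sigma}$ be the invelope of $Y_{\kappa,\sigma}$. Put
\[
  \tilde g_n(t)\equiv n^{2/5}\{\wh\vp_n(m+n^{-1/5}t)-\vp_0(m)\},\qquad
  \tilde Z_n(t)\equiv\frac{n^{4/5}}{f_0(m)}\,D_n(m+n^{-1/5}t).
\]
In the notation of \citet[(4.1)--(4.4)]{BRW}, with $k=2$, $x_0=m$ and
$\vp_0'(m)=0$, these are $(\wh H_n^{\rm locmod})^{(2)}$ and
$\mathbb{Y}_n^{\rm locmod}-\wh H_n^{\rm locmod}$. Their Theorem~4.6 gives the
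joint weak convergence of $\mathbb{Y}_n^{\rm locmod}$, $\wh H_n^{\rm locmod}$
and its derivatives. In particular, for every $L>0$,
\[
  (\tilde g_n,\tilde Z_n)\to_d
  (H_{\kappa,\sigma}'',\,Y_{\kappa,\sigma}-H_{\kappa,\sigma})
  \qquad\text{in }C[-L,L]^2 .
\]
(The constants are as corrected in \citet[Appendix B.2]{DWa}.)

Let $\gamma\equiv(\sigma/\kappa)^{2/5}$, so that $h_n=\gamma n^{-1/5}$. With
probability tending to one, for all $t\in[-L,L]$,
\[
  \wh g_n(t)=\frac{\tilde g_n(\gamma t)}{\kappa\gamma^2},\qquad
  \wh Z_n(t)=\frac{\tilde Z_n(\gamma t)}{\kappa\gamma^4}.
\]
Since $\sigma\gamma^{3/2}=\kappa\gamma^4$, Brownian scaling shows that
$Y_{\kappa,\sigma}(\gamma\,\cdot)/(\kappa\gamma^4)$ has the law of $Y$. Its
invelope is $H_{\kappa,\sigma}(\gamma\,\cdot)/(\kappa\gamma^4)$. As $L$ is
arbitrary, we obtain Theorem~\ref{thm:limit}B as stated.

\subsection{Proof of Lemma~\ref{lem:rec}}
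\label{app:rec}

For fixed $a$, the process $Y_a(t)\equiv\int_0^t\{W(a+s)-W(a)\}\,ds-t^4$ has
the law of $Y$. It equals $Y(a+t)+p_a(t)$, where
\[
  p_a(t)\equiv(a+t)^4-t^4-tW(a)-\int_0^aW(s)\,ds,\qquad p_a''(t)=24at+12a^2 .
\]
Let $H_a\equiv H(a+\cdot)+p_a$. Then $(H_a'',\,Y_a-H_a)=T_a(\wh g,\wh Z)$, which
is an admissible pair. By the uniqueness in Theorem~\ref{thm:limit}A, $H_a$ is
the invelope of $Y_a$. Hence $T_a$ preserves the law of $(\wh g,\wh Z)$.

Poincar\'e's recurrence theorem states that if a measurable map $T$ preserves a
Borel probability measure on a separable metric space, then almost every point
$x$ satisfies $T^{j_k}x\to x$ for some integers $j_k\to\infty$. Applying it to
$T_1$ and to $T_{-1}$ on $C(\RR)^2$ gives \eqref{eq:rec}. \qed

\section{A lemma on concave functions}
\label{app:lemma}

\begin{lemma}\label{lem:concave}
Let admissible pairs $(g_n,Z_n)$ converge to an admissible pair $(g,Z)$, let
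$0\le\eps_n\to0$, and let $u_n\in\cV$.
\begin{itemize}
\item[A.] If $u_n\to u$, then
$\nu[u_n\mid g_n,Z_n,\eps_n]\to\nu[u\mid g,Z,0]$ vaguely.
\item[B.] If $\limsup_n\int_j^{j+1}q_{\eps_n}(u_n,g_n)\,dt<\infty$ for every
integer $j$, then a subsequence of $(u_n)$ converges to a member of $\cV$.
\end{itemize}
\end{lemma}

\begin{proof}
A. For smooth $\chi$ with compact support,
\[
  \int\chi\,d\mu_{u_n}=-\int\chi''u_n\,dt\to-\int\chi''u\,dt=\int\chi\,d\mu_u .
\]
The measures are nonnegative, so $\mu_{u_n}\to\mu_u$ vaguely. The claim follows
because $Z_n\to Z$ and $q_{\eps_n}(u_n,g_n)\to(u-g)^2$ uniformly on compact
sets.

B. Fix $j$. There are $M\ge0$ and points $t_{n,j}\in[j,j+1]$ at which
$q_{\eps_n}(u_n,g_n)\le M^2$ for all large $n$. On the other hand,
$q_{\eps_n}(g_n\pm(M+1),g_n)\to(M+1)^2$ uniformly on $[j,j+1]$. Since
$q_\eps(x,y)$ increases as $x$ moves away from $y$, we get $|u_n-g_n|\le M+1$
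at $t_{n,j}$ for large $n$. So $u_n(t_{n,j})$ is bounded in $n$, for each $j$.

Let $L$ be a positive integer. By concavity, the slopes of $u_n$ on $[-L,L]$
lie between the slopes of its chords over $[t_{n,L},t_{n,L+2}]$ and over
$[t_{n,-L-3},t_{n,-L-1}]$. Both intervals have length at least one, so these
chord slopes are bounded in $n$. Together with the bound at $t_{n,0}$, this
makes $(u_n)$ uniformly bounded and uniformly Lipschitz on $[-L,L]$. The
Arzel\`a--Ascoli theorem and a diagonal argument give a convergent subsequence,
and its limit is concave.
\end{proof}

\end{document}
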